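\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{question}{Question}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Fid}{\operatorname{Fid}}
\newcommand{\Sym}{\operatorname{Sym}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Od}{\mathbb{O}_d}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HA}{\mathcal{H}_{\mathrm{A}}}
\newcommand{\HB}{\mathcal{H}_{\mathrm{B}}}
\newcommand{\HAB}{\mathcal{H}_{\mathrm{AB}}}
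\newcommand{\Sg}{\mathsf{S}}
\newcommand{\Sl}{\mathsf{S}_{\mathrm{loc}}}
\newcommand{\RME}{\textup{\textsc{RealMaxEnt}}_\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
\allowdisplaybreaks

\title{The Cost of Local Test for Orthogonally Invariant Properties\\ of Real Bipartite Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang, and Zhang showed that a property of bipartite pure states that is unitarily invariant on one part can be tested on the other part with no loss in sample complexity. We show that this fails over the real numbers, and we determine by how much. For properties of real pure states in $\C^d\otimes\C^d$ that are orthogonally invariant on one part, the worst-case overhead of testing on the other part is $\Theta(d)$. Specifically, for $d\ge4$ we prove:
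\begin{itemize}
\item Testing whether a real pure state is maximally entangled or $\varepsilon$-far, for $\varepsilon\le1/4$, has sample complexity $\Theta(d/\varepsilon+1/\varepsilon^2)$, attained with perfect completeness. Local testers need $\Theta(d/\varepsilon^2)$ samples. Thus real purified samples do help in testing real mixed states.
\item Every $N$-sample tester for such an orthogonally invariant property can be replaced by a local tester with $O(\min\{dN,N^3\})$ samples.
\item For $N\ge d^2$, converting an unknown real mixed state into $N$ copies of a random real purification, within trace distance $1/4$, takes $\Theta(d^2N)$ samples. Tomography is therefore optimal for this task, whose complex version needs only $N$ samples by a result of Tang, Wright, and Zhandry.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Suppose that Alice and Bob share copies of an unknown pure state and want to test a property that depends only on Alice's reduced state. Chen, Wang, and Zhang \cite{CWZ24} proved that Bob's registers can be thrown away: Alice alone achieves the optimal sample complexity. The symmetry behind this theorem is that two purifications of the same state differ by a unitary on Bob's side.

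States with real amplitudes have a symmetry of the same kind. Two real purifications of a real mixed state differ by an orthogonal matrix on Bob's side. Hence, for a property $\cP$ of real pure states,
\[
\cP\text{ is orthogonally invariant on Bob's part}
\iff
\cP\text{ depends only on Alice's reduced state}.
\]
Bob's registers might therefore seem just as useless here. We show that they are not:
\begin{itemize}
\item In local dimension $d$, discarding Bob's registers can increase the sample complexity by a factor of order $d$, and it never costs more.
\end{itemize}

\subsection{Motivations}

We are guided by three questions.

\paragraph{Real purified samples}
The theorem of \cite{CWZ24} lifts lower bounds from mixed states to pure states. The hard instances it produces carry a Haar random unitary on Bob's side, so they are complex even when the mixed states are real. Many states of interest are known in advance to be real, such as the outputs of Hadamard--Toffoli circuits and the non-degenerate ground states of real Hamiltonians. It is also natural to ask whether the theorem holds in real quantum theory (cf.\ \cite{HW12}).

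\begin{question}\label{q:local}
How much can real purified samples help in testing real mixed states?
\end{question}

\paragraph{Maximal entanglement}
One lifted bound is that testing maximal entanglement needs $\Omega(d/\varepsilon^2)$ samples \cite[Corollary 1.6]{CWZ24}. It comes from the bound for mixedness testing in \cite{OW15}. Every entanglement spectrum is attained by a real state, so realness places no constraint on the quantity being tested.

\begin{question}\label{q:max}
Is maximal entanglement easier to test for real states?
\end{question}

\paragraph{Random purification}
Tang, Wright, and Zhandry \cite{TWZ25} strengthened the local test theorem to a channel that turns $N$ copies of a mixed state into $N$ copies of a random purification. Versions that preserve fermionic or gauge-invariant bosonic Gaussianity are known \cite{WW25,MGC25}.

\begin{question}\label{q:channel}
How many samples does a random purification channel need if it must preserve realness?
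\end{question}

\subsection{Our Results}

Throughout, $\HA=\HB=\C^d$ with $d\ge4$, and $\HAB=\HA\otimes\HB$. A state is \emph{real} if its entries in the computational basis are real. All hidden constants are absolute.

\begin{definition}[Orthogonally invariant properties]
A property $\cP=(\cP^{\mathrm{yes}},\cP^{\mathrm{no}})$ of real pure states in $\HAB$ is \emph{orthogonally invariant} on $\HB$ if each of the two sets is closed under $I\otimes O$ for all $O$ in the orthogonal group $\Od$.
\end{definition}

Let $\Sg(\cP)$ be the sample complexity of $\cP$ over all testers, and let $\Sl(\cP)$ be the sample complexity over testers that act only on Alice's registers. Our central result answers Question~\ref{q:local}.

\begin{theorem}[The cost of local test; Theorems \ref{thm:max} and \ref{thm:local} and Corollary \ref{cor:cubic} combined]\label{thm:main}
Every property $\cP$ of real pure states in $\HAB$ that is orthogonally invariant on $\HB$ satisfies
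\[
\Sl(\cP)=O\big(d\cdot\Sg(\cP)\big)\qquad\text{and}\qquad\Sl(\cP)=O\big(\Sg(\cP)^3\big).
\]
The factor $d$ is optimal: some such property has $\Sg(\cP)=\Theta(d^2)$ and $\Sl(\cP)=\Theta(d^3)$.
\end{theorem}

\subsubsection{Maximal entanglement}

Let $\RME$ be the problem of deciding whether a real pure state in $\HAB$ is maximally entangled or is at trace distance at least $\varepsilon$ from every maximally entangled state. This property is orthogonally invariant on both parts. It answers Question~\ref{q:max}, and with $\varepsilon=1/d$ it gives the separation in Theorem~\ref{thm:main}.

\begin{theorem}[Theorem \ref{thm:max} restated]
For $0<\varepsilon\le1/4$,
\[
\Sg(\RME)=\Theta\Big(\frac d\varepsilon+\frac1{\varepsilon^2}\Big),\qquad
\Sl(\RME)=\Theta\Big(\frac d{\varepsilon^2}\Big).
\]
The first bound is attained with perfect completeness.
\end{theorem}

No local tester for this problem has perfect completeness, whatever its sample complexity, because $I/d$ has full rank. By \cite[Theorem 1.1]{CWZ24}, the same is true of global testers for complex states.

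\subsubsection{Real random purification}

\begin{definition}[Real purifiers]\label{def:purifier}
An \emph{$(M,N)$ real purifier} is a channel $\mathcal R$ such that, for every real state $\rho$ on $\HA$, the output $\mathcal R(\rho^{\otimes M})$ is within trace distance $1/4$ of some mixture of states $|\psi\rangle\!\langle\psi|^{\otimes N}$ in which every $|\psi\rangle\in\HAB$ is a real purification of $\rho$.
\end{definition}

The mixture is arbitrary and may depend on $\rho$. Even so, the answer to Question~\ref{q:channel} for $N\ge d^2$ is that one cannot do better than to learn $\rho$ and prepare a purification of the estimate.

\begin{theorem}[Theorem \ref{thm:purifier} restated]
If $N\ge50d$, every $(M,N)$ real purifier has $M=\Omega(\min\{N^2,d^2N\})$. For every $N$, tomography gives a real purifier with $M=O(d^2N)$.
\end{theorem}

Over the complex numbers, local test and random purification are dual forms of one statement. Over the reals they have different costs, as Table~\ref{tab} shows.

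\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & Complex states & Real states (this paper)\\
\hline
Worst-case overhead of local test & $1$ \cite{CWZ24} & $\Theta(d)$\\
Overhead of random purification, $N\ge d^2$ & $1$ \cite{TWZ25} & $\Theta(d^2)$\\
Testing maximal entanglement & $\Theta(d/\varepsilon^2)$ \cite{CWZ24,BOW19} & $\Theta(d/\varepsilon+1/\varepsilon^2)$\\
\hline
\end{tabular}
\caption{Complex and real states in $\C^d\otimes\C^d$.}\label{tab}
\end{table}

\subsection{Techniques}

We identify a bipartite pure state with a $d\times d$ matrix $X$, so that Alice's state is $\rho=XX^\dag$.

\paragraph{The separation}
Projecting Bob's halves of two copies onto $\sum_i|ii\rangle$ leaves Alice with the vectorization of $XX^\tp$. When $X$ is real, this matrix is $\rho$. Linear constraints on $\rho$ thus become quadratic equations in $X$, which can be tested with perfect completeness. For the matching lower bound, we differentiate the acceptance probability along a path of states. Most of the derivative is cancelled by a cubic polynomial in the generators of the two orthogonal groups.

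\paragraph{The local tester}
If $V$ is a complex purification of a real $\rho$, then $[\Re V,\Im V]$ is a real purification of $\rho$ with $2d$ columns. Alice obtains a classical copy of such a matrix, with Gaussian noise, by random purification and heterodyne measurement. She removes the bias by adding imaginary noise, a device from the statistics of measurement error \cite{Ste89}, and so estimates the acceptance probability of the global tester. The difficulty is that the global tester is defined only for $d$ columns. Passing from $2d$ columns to $d$ involves a matrix square root, which is singular near low-rank states. We handle small singular values by a recursion on Taylor coefficients, and large ones by a diffusion comparison in the style of \cite{Haj85}.

\paragraph{The lower bound for purifiers}
From enough real purified samples, one can extract the pure state whose amplitudes are the entries of $\rho-I/d$. We show that preparing even one copy of this state from mixed samples is expensive. The argument is an integration by parts over the orthogonal group, in the spirit of the van Trees inequality \cite{GL95}.

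\subsection{Related Work}

The closest works are the local test theorem \cite{CWZ24}, its precursor for two-sided invariance \cite{SW22}, and the random purification channel \cite{TWZ25,PSTW25,GML25}. Walter and Witteveen \cite{WW25} construct a purification channel for any compact group of unitaries, for inputs in the span of that group. This does not cover real states: for $N\ge2$, the state $\rho^{\otimes N}$ lies in the span of $\{O^{\otimes N}:O\in\Od\}$ only if $\rho=I/d$.

Purifications are known to help in other settings: under incoherent measurements with a small ancilla \cite{LGDC24}, and in sequential channel discrimination \cite{dTQB26}. Lowe and Tan \cite{LT26} rule out a joint purification channel for non-identical inputs. Our lower bounds concern identical copies of one state and allow arbitrary collective operations.

Copies of the conjugate state can also give large advantages \cite{KWM24,TWZ25}. In our setting $\rho$ equals its conjugate, so a local tester already has such copies. The contraction with $\sum_i|ii\rangle$ was used in \cite{Wan11} to test, by queries, whether a unitary is orthogonal.

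\subsection{Discussion}

Our results concern sample complexity only. We make no claim about running time, and the constant in the bound $O(d\cdot\Sg(\cP))$ is very large. Two questions remain.
\begin{enumerate}
\item What is the least $\alpha$ such that $\Sl(\cP)=O(\Sg(\cP)^\alpha)$ in Theorem~\ref{thm:main}? We show $3/2\le\alpha\le3$.
\item What is the optimal cost of a real purifier when $N\ll d^2$?
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:pre} fixes notation and lists the results we use. Section~\ref{sec:max} proves the separation, and Section~\ref{sec:local} constructs the matching local tester. Section~\ref{sec:purifier} treats real purifiers.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix, or tensor, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_p$ for the Schatten norms. The fidelity is $\Fid(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The matrix units are $E_{ab}$, and $J_{ab}=E_{ab}-E_{ba}$. The space of complex symmetric $k\times k$ matrices, with the Euclidean norm, is $\mathcal S_k$.

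For a matrix $X$, let $\kett X=\sum_{ij}X_{ij}|i\rangle|j\rangle$. The real purifications in $\HAB$ of a real state $\rho$ are exactly the vectors $\kett{\sqrt\rho\,O}$ with $O\in\Od$. By the real singular value decomposition, real states $\rho$ and $\sigma$ have real purifications with overlap $\Fid(\rho,\sigma)$. The trace distance from a purification of $\rho$ to the set of maximally entangled states is $\sqrt{1-\Fid(\rho,I/d)^2}$.

\subsection{Quantum State Testing}

A tester for $\cP$ with $N$ samples is an operator $0\le\cT\le I$ on $\HAB^{\otimes N}$ such that $\langle\psi|^{\otimes N}\cT|\psi\rangle^{\otimes N}$ is at least $2/3$ on $\cP^{\mathrm{yes}}$ and at most $1/3$ on $\cP^{\mathrm{no}}$. It has \emph{perfect completeness} if this value is $1$ on $\cP^{\mathrm{yes}}$. It is \emph{local} if it acts as the identity on $\HB^{\otimes N}$. We allow $\cT$ to be complex. This makes no difference, since $\Re\cT$ has the same acceptance probabilities on real states.

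\begin{theorem}[Random purification, {\cite[Lemma 2.11]{TWZ25}}]\label{thm:twz}
For every $n$, there is a channel that maps $\rho^{\otimes n}$ to $\E_U\big(\kett{\sqrt\rho\,U}\bbra{\sqrt\rho\,U}\big)^{\otimes n}$ for every state $\rho$ on $\C^d$, where $U$ is a Haar random unitary.
\end{theorem}

\subsection{Gaussian Analysis and Fock Space}

A \emph{complex Gaussian of variance $s$} in a complex Euclidean space has independent, circularly symmetric Gaussian coordinates $w_i$ with $\E|w_i|^2=s$. Distinct monomials in $w$ are orthogonal. Hence, for an entire function $\varphi$ with values in a Hilbert space,
\begin{equation}\label{eq:fock}
\E\|\varphi(z+w)\|^2=\sum_{n\ge0}\frac{s^n}{n!}\,\|\nabla^n\varphi(z)\|^2 .
\end{equation}
Omitting the term $n=0$ gives $\E\|\varphi(z+w)-\varphi(z)\|^2$. On polynomials with the $L^2$ inner product of $w$, the adjoint of multiplication by $w_i$ is $s\,\partial_i$. A homogeneous polynomial $p$ of degree $n$ satisfies $\|\nabla p\|_{L^2}^2=(n/s)\|p\|_{L^2}^2$.

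The Fock space over $\C^D$ is $\bigoplus_{n\ge0}\Sym^n(\C^D)$. For $\zeta\in\C^D$, let $e(\zeta)=\bigoplus_n\zeta^{\otimes n}/\sqrt{n!}$. The unit vector $e^{-\|\zeta\|^2/2}e(\zeta)$ is the coherent state of amplitude $\zeta$. We use three standard facts.
\begin{itemize}
\item The Fock space over a direct sum is a tensor product, with $e(\zeta_1\oplus\zeta_2)=e(\zeta_1)\otimes e(\zeta_2)$.
\item For real $x$, a displacement unitary maps the coherent state of each real amplitude $u$ to that of $x+u$, with no phase.
\item Heterodyne measurement of the coherent state of amplitude $\zeta$ returns $\zeta$ plus a complex Gaussian of variance $1$.
\end{itemize}

\section{Maximal Entanglement of Real States}\label{sec:max}

In this section, we determine the global and local sample complexities of $\RME$.

\begin{theorem}\label{thm:max}
For $d\ge4$ and $0<\varepsilon\le1/4$, we have $\Sg(\RME)=\Theta(d/\varepsilon+1/\varepsilon^2)$ and $\Sl(\RME)=\Theta(d/\varepsilon^2)$. The first bound is attained with perfect completeness.
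\end{theorem}

The local upper bound is known: $O(d/\varepsilon^2)$ samples distinguish $\rho=\sigma$ from $\Fid(\rho,\sigma)^2\le1-\varepsilon^2$ for any known $\sigma$ \cite{BOW19}. The other three bounds are Lemmas \ref{lem:tester}, \ref{lem:global-lb}, and \ref{lem:local-lb}.

\subsection{A Global Tester}

We use the standard choice for perfect completeness (cf.\ \cite{MdW16}), namely the projector onto the span of the yes instances.

\begin{lemma}\label{lem:tester}
If $N\ge5d/\varepsilon+48/\varepsilon^2$, the projector $\cT$ onto $\operatorname{span}\{\kett O^{\otimes N}:O\in\Od\}$ is a tester for $\RME$ with perfect completeness.
\end{lemma}

To prove this, we need the following lemma, in which $\Pi_{\mathrm{sym}}$ is the projector onto $\Sym^N(\HAB)$.

\begin{lemma}\label{lem:witness}
Let $N\ge2$, let $x=\kett X$ be a real unit vector, and let $\rho=XX^\tp$. Let $H$ be real symmetric with $\mu:=\tr(H\rho)\ne0$, and define
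\[
w=\frac1\mu\,\Pi_{\mathrm{sym}}\Big(\kett H_{\mathrm A_1\mathrm A_2}\kett I_{\mathrm B_1\mathrm B_2}\otimes x^{\otimes(N-2)}\Big).
\]
Then $w-x^{\otimes N}$ is orthogonal to $x^{\otimes N}$, and
\begin{equation}\label{eq:eta}
\|w-x^{\otimes N}\|^2\le\eta(\rho,H):=\frac4{\mu^2}\Big(\frac{\tr(H^2\rho)}N+\frac{d\tr(H^2)}{N^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The vector on the first two copies is $\kett Q$ for the symmetric matrix $Q=H\otimes I$. Write $\kett Q=\mu\,x\otimes x+x\otimes y+y\otimes x+q$ with $y\perp x$ and $q\in\Sym^2(x^\perp)$. Then $\|y\|^2\le\|Qx\|^2=\tr(H^2\rho)$ and $\|q\|^2\le\|Q\|^2=d\tr(H^2)$.

For $v\in\Sym^j(x^\perp)$, the vector $\Pi_{\mathrm{sym}}(v\otimes x^{\otimes(N-j)})$ has squared norm $\|v\|^2/\binom Nj$, and these vectors are orthogonal for different $j$. Therefore $\mu^2\|w-x^{\otimes N}\|^2=4\|y\|^2/N+\|q\|^2/\binom N2$. Finally, $\binom N2\ge N^2/4$.
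\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tester}]
The yes instances are the vectors $\kett O/\sqrt d$, so they are always accepted.

Let $x$ be a no instance, and let $p_i$ be the eigenvalues of $\rho$. Put $h_i=(p_i-1/d)/(p_i+1/d)$ and $\bar h=\frac1d\sum_ih_i$. In a real eigenbasis of $\rho$, let $H=\diag(h_i-\bar h)$. Then $\tr H=0$ and
\[
\mu=\sum_i\Big(p_i+\frac1d\Big)h_i^2\ge\sum_i\Big(\sqrt{p_i}-\frac1{\sqrt d}\Big)^2=2-2\Fid(\rho,I/d)\ge\varepsilon^2 .
\]
Moreover, $\tr(H^2)\le\sum_ih_i^2\le d\mu$ and $\tr(H^2\rho)\le2\sum_ip_ih_i^2+2\bar h^2\le2\mu$.

The inner product of $w$ with $\kett O^{\otimes N}$ is a multiple of $\tr(HOO^\tp)=0$. So $\cT w=0$, and
\[
\|\cT x^{\otimes N}\|^2\le\|w-x^{\otimes N}\|^2\le\frac1{\varepsilon^2}\Big(\frac8N+\frac{4d^2}{N^2}\Big)\le\frac16+\frac4{25}<\frac13 . \qedhere
\]
\end{proof}

\subsection{Lower Bound for Global Testers}\label{sec:family}

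All our lower bounds use one family of states. Let $r=\lfloor d/2\rfloor$, so that $2r/d\ge4/5$. Fix disjoint sets $P_+,P_-\subseteq[d]$ of size $r$. Let $H_0$ be the diagonal matrix with entries $\pm1$ on $P_\pm$ and $0$ elsewhere. For $0\le\theta\le1/2$, let $X_\theta$ be the diagonal matrix with entries
\[
x_a=x_\pm:=\frac{\cos\theta\pm\sin\theta}{\sqrt d}\quad(a\in P_\pm),\qquad x_a=\frac1{\sqrt d}\quad\text{otherwise}.
\]
Then $X_\theta X_\theta^\tp=(I+\sin(2\theta)H_0)/d$. Its fidelity with $I/d$ is $\tr(X_0X_\theta)=1-\frac{2r}d(1-\cos\theta)$, which lies in $[1-\theta^2/2,\,1-\theta^2/4]$. Hence $X_0$ is a yes instance and $X_{2\varepsilon}$ is a no instance.

\begin{lemma}\label{lem:global-lb}
$\Sg(\RME)=\Omega(d/\varepsilon+1/\varepsilon^2)$.
\end{lemma}

\begin{proof}
Let $\cT$ be a tester with $N$ samples, and let $v_\theta=\kett{X_\theta}^{\otimes N}$. The trace distance between $v_0$ and $v_\theta$ is at most $\theta\sqrt N$, so $N=\Omega(1/\varepsilon^2)$. If $N>d^2$, this also gives $N>d\sqrt N=\Omega(d/\varepsilon)$. Assume from now on that $N\le d^2$.

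By averaging, we may assume that $\cT$ commutes with the $N$-fold action of $X\mapsto O_1XO_2$ for all $O_1,O_2\in\Od$. Let $u(\theta)=\langle v_\theta,\cT v_\theta\rangle$. Since $u(0)-u(2\varepsilon)\ge1/3$, it suffices to show that $|u'(\theta)|=O(N/d)$. We drop the subscript $\theta$, and a dot denotes the derivative in $\theta$.

\textbf{An operator that the tester cannot detect.}
Let $L_{ab}$ be the sum over the $N$ copies of left multiplication by $J_{ab}$. Define $R_{ab}$ in the same way with right multiplication. These operators are anti-Hermitian and commute with $\cT$, and every $L$ commutes with every $R$. Define
\[
\mathcal G=\sum_{a,b,c}(L_{ab}L_{bc}+L_{bc}L_{ab})R_{ca},
\]
where, throughout this proof, $a\in P_+$, $c\in P_-$, and $b\in[d]\setminus\{a,c\}$. Then $\cT\mathcal G$ is anti-Hermitian, so
\begin{equation}\label{eq:gauge}
\Re\langle v,\cT\mathcal Gv\rangle=0 .
\end{equation}
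Write $\mathcal Gv=v^{(1)}+v^{(2)}+v^{(3)}$, where $v^{(j)}$ collects the terms in which the three generators act on exactly $j$ distinct copies.

\textbf{One copy.}
We have $J_{ab}J_{bc}+J_{bc}J_{ab}=E_{ac}+E_{ca}$ and $(E_{ac}+E_{ca})XJ_{ca}=x_-E_{aa}-x_+E_{cc}$. Since $\dot x_+=x_-$ and $\dot x_-=-x_+$, the sum over $a,b,c$ is $(d-2)r\dot X$. Hence $v^{(1)}=(d-2)r\,\dot v$.

\textbf{Two and three copies.}
For $j=2,3$, the vector $v^{(j)}$ is a sum over ordered $j$-tuples of distinct copies. Each term has a tensor $\Gamma_j$ on those copies and $X$ on the others. Using $J_{ab}XJ_{ca}=x_aE_{bc}$ and $J_{bc}XJ_{ca}=x_cE_{ba}$, we get
\begin{align*}
\Gamma_2&=\sum_{a,b,c}\Big((E_{ac}+E_{ca})X\otimes XJ_{ca}+2x_aE_{bc}\otimes J_{bc}X+2x_cE_{ba}\otimes J_{ab}X\Big),\\
\Gamma_3&=2\sum_{a,b,c}J_{ab}X\otimes J_{bc}X\otimes XJ_{ca}.
\end{align*}
Each summand of $\Gamma_2$ is a combination, with coefficients $O(1/d)$, of tensors $E_{ij}\otimes E_{ij}$ and $E_{ij}\otimes E_{ji}$ with distinct $i,j\in\{a,b,c\}$. Each pair $\{i,j\}$ lies in $O(d)$ triples, so $\|\Gamma_2\|=O(d)$. The at most $d^3$ summands of $\Gamma_3$ are mutually orthogonal and have norm $O(d^{-3/2})$, so $\|\Gamma_3\|=O(1)$.

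Every tensor factor above is off-diagonal, and hence orthogonal to $X$. Terms supported on different sets of copies are therefore orthogonal. This gives $\|v^{(2)}\|=O(Nd)$ and $\|v^{(3)}\|=O(N^{3/2})=O(Nd)$. By \eqref{eq:gauge},
\[
|u'(\theta)|=2\,|\Re\langle v,\cT\dot v\rangle|\le\frac{2\,\|v^{(2)}+v^{(3)}\|}{(d-2)r}=O(N/d).\qedhere
\]
\end{proof}

\subsection{Lower Bound for Local Testers}

The hard instances of \cite{OW15} are complex. We obtain the same bound for real states by the second-moment method (cf.\ \cite{OW25}).

\begin{lemma}\label{lem:local-lb}
$\Sl(\RME)=\Omega(d/\varepsilon^2)$.
\end{lemma}

\begin{proof}
Let $O$ be Haar random in $\mathrm{SO}(d)$, and put
\begin{equation}\label{eq:rhoH}
H=OH_0O^\tp,\qquad\rho_H=(I+\delta H)/d .
\end{equation}
For $\delta=\sin(4\varepsilon)$, this is the reduced state of the no instance $OX_{2\varepsilon}$. So a local tester with $N$ samples distinguishes $\sigma=\E\rho_H^{\otimes N}$ from $I/d^N$. By Cauchy--Schwarz,
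\[
\frac49\le\|\sigma-I/d^N\|_1^2\le d^N\tr(\sigma^2)-1=\E\Big(1+\frac{\delta^2\phi}d\Big)^N-1\le\E\,e^{N\delta^2\phi/d}-1,
\]
where $\phi=\tr(H_0H)$. As a function of $O$, $\phi$ has mean zero and is $2\sqrt d$-Lipschitz. An $L$-Lipschitz function on $\mathrm{SO}(d)$ deviates from its mean by $t$ with probability at most $2e^{-(d-2)t^2/(24L^2)}$ \cite[Theorem 5.17]{Mec19}. Hence $\E e^{\lambda\phi}\le e^{O(\lambda^2)}$ for all $\lambda$, which forces $N\delta^2/d=\Omega(1)$.
\end{proof}

\section{Local Tester with Optimal Overhead}\label{sec:local}

In this section, we show that the separation above is the largest possible.

\begin{theorem}\label{thm:local}
If $\cP$ is a property of real pure states in $\HAB$ that is orthogonally invariant on $\HB$, then $\Sl(\cP)=O(d\cdot\Sg(\cP))$.
\end{theorem}

\subsection{Construction (Proof of Theorem \ref{thm:local})}

Let $\cT$ be a tester for $\cP$ with $N\ge1$ samples. By averaging, assume that it commutes with $(I\otimes O)^{\otimes N}$ for all $O\in\Od$. We first extend its acceptance probability to an entire function.

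For an operator $A$ on the Fock space over $\C^D$ with $\|A\|_\op\le1$, define the entire function
\[
f_A(\zeta)=e^{-\zeta\cdot\zeta}\,\langle e(\bar\zeta),A\,e(\zeta)\rangle,\qquad\text{where }\zeta\cdot\zeta=\sum_i\zeta_i^2 .
\]
It satisfies
\begin{equation}\label{eq:growth-f}
|f_A(\zeta)|\le e^{\|\zeta\|^2-\Re(\zeta\cdot\zeta)}=e^{2\|\Im\zeta\|^2}.
\end{equation}
Take $\C^D=\C^{d\times d}$. Let $A$ act on $\Sym^n(\C^D)$ as the compression of $\cT\otimes I$ for $n\ge N$, and as zero for $n<N$. Write $f=f_A$. Then $f(\zeta O)=f(\zeta)$ for all $O\in\Od$.

By the first fundamental theorem for the orthogonal group \cite[Section 5.2]{GW09}, each homogeneous part of $f$ is a polynomial in $\zeta\zeta^\tp$. By the Takagi factorization, every $W\in\mathcal S_d$ equals $\zeta\zeta^\tp$ for some $d\times d$ matrix $\zeta$ with $\|\zeta\|^2=\|W\|_1$. So these polynomials sum locally uniformly to an entire function $F$ on $\mathcal S_d$ with
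\[
f(\zeta)=F(\zeta\zeta^\tp)\qquad\text{and}\qquad|F(W)|\le e^{\|W\|_1-\Re\tr W}.
\]
Now define $\varphi(\xi)=F(\xi\xi^\tp)$ for $\xi\in\C^{d\times2d}$. Since $\|\xi\xi^\tp\|_1\le\|\xi\|^2$, we have
\begin{equation}\label{eq:growth-phi}
|\varphi(\xi)|\le e^{2\|\Im\xi\|^2}.
\end{equation}
By itself, \eqref{eq:growth-phi} shows that $\varphi$ tolerates noise of variance about $1/d^2$. The following proposition, proved in Sections \ref{sec:stab}--\ref{sec:large}, raises this to about $1/d$.

\begin{proposition}\label{prop:noise}
There is an absolute constant $c_1>0$ such that, for every $\widetilde X\in\R^{d\times2d}$ and a complex Gaussian $Z\in\C^{d\times2d}$ of variance $c_1/d$, we have $\E|\varphi(\widetilde X+Z)|^2\le130$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $\nu=100N$ and $s=10^{-5}c_1/d$. Alice, who holds copies of $\rho$, proceeds as follows.
\begin{enumerate}
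\item Draw $n$ from the Poisson distribution of mean $\nu/s$, and apply Theorem~\ref{thm:twz} to $n$ samples.
\item View the output as a state on Fock space. Perform a heterodyne measurement, with outcome $z\in\C^{d\times d}$, and set $y=\sqrt s\,[\Re z,\Im z]\in\R^{d\times2d}$.
\item Compute $\hat p=\Re\E_\beta\,\varphi(y+i\beta)$, where $\beta$ has independent real Gaussian entries of variance $s/2$. Accept if $\hat p\ge1/2$.
\end{enumerate}
The expectation in Step 3 exists by \eqref{eq:growth-phi}.

Haar measure is invariant under global phases. So the state after Step 1, averaged over $n$, is the mixture over $U$ of the coherent states of amplitude $\sqrt{\nu/s}\,V$, where $V=\sqrt\rho\,U$. Fix $U$. Then $y$ equals $\widetilde X=\sqrt\nu\,[\Re V,\Im V]$ plus real Gaussian noise of variance $s/2$ per entry. Because $\rho$ is real, $\widetilde X\widetilde X^\tp=\nu\Re(VV^\dag)=\nu\rho$. Therefore
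\[
\varphi(\widetilde X)=F(\nu\rho)=\Pr[\mathrm{Poisson}(\nu)\ge N]\cdot\bbra{\sqrt\rho}^{\otimes N}\cT\kett{\sqrt\rho}^{\otimes N}.
\]
The first factor exceeds $0.98$ by Chebyshev's inequality. So $\varphi(\widetilde X)\ge0.65$ for yes instances and $\varphi(\widetilde X)\le1/3$ for no instances.

The matrix $y+i\beta-\widetilde X$ is a complex Gaussian of variance $s$. By Jensen's inequality, \eqref{eq:fock}, and Proposition~\ref{prop:noise},
\[
\E|\hat p-\varphi(\widetilde X)|^2\le\E|\varphi(y+i\beta)-\varphi(\widetilde X)|^2\le130\cdot10^{-5}.
\]
Hence Alice errs with probability at most $0.0013/0.15^2<0.06$. Rejecting whenever $n>10\nu/s$ adds at most $0.1$ to the error. The resulting local tester uses at most $10\nu/s=O(dN)$ samples.
\end{proof}

\subsection{Stability under Gaussian Noise}\label{sec:stab}

We begin with noise that acts only on the $d$ columns on which $f$ is defined.

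\begin{lemma}\label{lem:stab}
Let $\|A\|_\op\le1$ and $\zeta\in\C^D$. Let $w$ have independent complex Gaussian coordinates of variances $s_i\ge0$. Suppose that $\sum_is_i^2\le2^{-12}$, and that $s_i=0$ whenever $\zeta_i\notin\R$. Then
\[
\big(\E|f_A(\zeta+w)|^2\big)^{1/2}\le2e^{2\|\Im\zeta\|^2}.
\]
\end{lemma}

\begin{proof}
Fix the non-real coordinates. By the tensor product structure and the computation in \eqref{eq:growth-f}, what remains is $e^{2\|\Im\zeta\|^2}f_{A'}$ for some $\|A'\|_\op\le1$. So we may assume that $\zeta$ is real. Conjugating $A$ by a displacement gives $f_A(\zeta+u)=f_{A''}(u)$ for real $u$, and hence for all complex $u$. So we may assume that $\zeta=0$.

Write $w=Sg$, where $S=\diag(\sqrt{s_i})$ and $g$ has variance $1$. Then $\|S\|_4\le1/8$. Let $A_{jl}$ be the block of $A$ from $\Sym^l$ to $\Sym^j$. We have
\[
f_A(w)=\sum_{m,j,l\ge0}\frac{(-g^\tp S^2g)^m}{m!\sqrt{j!\,l!}}\;(g^{\otimes j})^\tp S^{\otimes j}A_{jl}S^{\otimes l}g^{\otimes l}.
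\]
By H\"older's inequality, $\|S^{\otimes j}A_{jl}S^{\otimes l}\|\le\|S\|_4^{j+l}$. Also $\|S^2\|=\|S\|_4^2$. Contracting a tensor $\Gamma$ with $g^{\otimes n}$ gives a polynomial of $L^2$ norm at most $\sqrt{n!}\,\|\Gamma\|$. So with $n=2m+j+l$, the term $(m,j,l)$ has $L^2$ norm at most
\[
\sqrt{\frac{n!}{m!\,m!\,j!\,l!}}\;\|S\|_4^n\le2^n8^{-n}=4^{-n}.
\]
These bounds sum to $\frac{16}{15}\cdot(\frac43)^2<2$.
\end{proof}

\subsection{Small Singular Values}\label{sec:small}

In Proposition~\ref{prop:noise}, we may multiply $\widetilde X$ by orthogonal matrices on both sides. The law of $Z$ is unaffected, right multiplication does not change $\varphi$, and left multiplication only conjugates $\cT$ by a rotation of Alice's registers. Fix the constants
\[
c_0=2^{-7},\qquad R=e^{18},\qquad\tau=\frac1{64\sqrt e\,R},\qquad B=256\,eR^2,\qquad c_2=\frac1{2B^2}.
\]
We may then assume that $\widetilde X=[X_{\mathrm L}\oplus X_{\mathrm S},\,0]$. Here $X_{\mathrm L}$ is an $\ell\times\ell$ diagonal matrix with entries above $\tau$, and $X_{\mathrm S}$ is a $k\times k$ diagonal matrix with entries in $[0,\tau]$. We have $\ell+k=d$, and either block may be empty. Define
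\[
G(Y,W)=F\big(YY^\tp+(0\oplus W)\big)\quad\text{for }Y\in\C^{d\times\ell},\ W\in\mathcal S_k,\qquad
Y_0=\begin{pmatrix}X_{\mathrm L}\\0\end{pmatrix}.
\]
The next lemma shows that, in the small block, noise can be added directly to $W$, without passing through a square root.

\begin{lemma}\label{lem:small}
If $(Z_1,\Delta)\in\C^{d\times\ell}\oplus\mathcal S_k$ is a complex Gaussian of variance at most $c_2/d$, then $\E|G(Y_0+Z_1,X_{\mathrm S}^2+\Delta)|^2\le128$.
\end{lemma}

\begin{proof}
If $k=0$, this follows from Lemma~\ref{lem:stab}, so let $k\ge1$. By \eqref{eq:fock}, we may raise the variance of $Z_1$ to $c_0/d$. Regard $g(W)=G(Y_0+Z_1,W)$ as a function of $W$ with values in the $L^2$ space of $Z_1$. For a $k\times k$ matrix $\zeta$, $G(Y,\zeta\zeta^\tp)$ is the value of $f$ at the $d\times d$ matrix $\big[\,Y,\binom0\zeta\big]$. Let $Z\in\C^{k\times k}$ be a complex Gaussian of variance $s_0=c_0/k$. Lemma~\ref{lem:stab} and the Takagi factorization give
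\begin{equation}\label{eq:g}
\E\big\|g\big((X_{\mathrm S}+Z)(X_{\mathrm S}+Z)^\tp\big)\big\|^2\le4,\qquad\|g(W)\|\le2e^{2\|W\|_1}\quad(W\in\mathcal S_k).
\end{equation}
In particular, $g$ is locally bounded and hence entire.

Identify $\nabla^mg$ with a tensor having $m$ factors in $\mathcal S_k$, through the pairing $\tr(W_1W_2)$. Let $u_{m,n}$ be the homogeneous part of degree $n$ of the function
\[
Z\mapsto(\nabla^mg)\big((X_{\mathrm S}+Z)(X_{\mathrm S}+Z)^\tp\big),
\]
and let $a_{m,n}=\|u_{m,n}\|_{L^2}$. Our goal is to bound $a_{m,0}=\|\nabla^mg(X_{\mathrm S}^2)\|$.

\textbf{A recursion for low degrees.}
Let $u=(u_1,\dots,u_k)$ be a row vector of homogeneous polynomials of degree $n$ in $Z$. Using the adjoint relation and then Cauchy--Schwarz,
\[
\|uZ\|_{L^2}^2=s_0k\,\|u\|_{L^2}^2+s_0^2\sum_{i,j,a}\langle\partial_{ia}u_j,\partial_{ja}u_i\rangle
\ge s_0k\,\|u\|_{L^2}^2-s_0^2\,\|\nabla u\|_{L^2}^2=s_0(k-n)\|u\|_{L^2}^2 .
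\]
The chain rule gives $\nabla u_{m,n+2}=2u_{m+1,n}Z+2u_{m+1,n+1}X_{\mathrm S}$, where the products act on the last matrix factor. We apply the inequality above to each row of that factor. For $n\le k/2$, this yields
\[
2\sqrt{c_0/2}\;a_{m+1,n}\le\sqrt{(n+2)k/c_0}\;a_{m,n+2}+2\tau\,a_{m+1,n+1},
\]
and so
\begin{equation}\label{eq:rec}
a_{m+1,n}\le128\sqrt{(n+2)k}\;a_{m,n+2}+16\tau\,a_{m+1,n+1}\qquad(n\le k/2).
\end{equation}

\textbf{A crude bound for high degrees.}
Let $\Delta'\in\mathcal S_k$ be a complex Gaussian of variance $1/k$. We have $4\|\Delta'\|_1\le4\sqrt k\,\|\Delta'\|\le8k+\|\Delta'\|^2/2$, so $\E e^{4\|\Delta'\|_1}\le e^{9k}$. By \eqref{eq:fock} and \eqref{eq:g},
\[
\|\nabla^mg(W)\|^2\le m!\,k^m\,\E\|g(W+\Delta')\|^2\le4\,m!\,k^m\,e^{4\|W\|_1+9k}.
\]
For $W=(X_{\mathrm S}+Z)(X_{\mathrm S}+Z)^\tp$, we have $\|W\|_1\le2k+2\|Z\|^2$, and $\E e^{8\|Z\|^2}\le e^k$. Thus $a_{m,n}\le2e^{9k}\sqrt{m!\,k^m}$ for all $m,n$. Also $a_{0,n}\le2$ by \eqref{eq:g}. Hence
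\begin{equation}\label{eq:end}
a_{m,n}\le2R^n\sqrt{m!\,k^m}\qquad\text{if }m=0\text{ or }n>k/2 .
\end{equation}

\textbf{Solving the recursion.}
Start from $a_{m,0}$ and apply \eqref{eq:rec} until \eqref{eq:end} applies. This terminates, because each step increases the second index. Consider a branch that takes the first term of \eqref{eq:rec} $q$ times and the second term $p$ times. It ends at $a_{m-q,\,2q+p}$, with coefficient at most
\[
128^q\big((2q+p)k\big)^{q/2}(16\tau)^p\le128^q\sqrt{q!\,k^q}\;e^{q+p/2}(16\tau)^p,
\]
where we used $t^q\le q!\,e^t$. There are at most $2^{p+q}$ such branches, and $q!\,(m-q)!\le m!$. Therefore
\[
a_{m,0}\le2\sqrt{m!\,k^m}\;\sum_{q=0}^mB^q\sum_{p\ge0}(32\sqrt e\,R\tau)^p\le8B^m\sqrt{m!\,k^m}.
\]
By \eqref{eq:fock}, $\E\|g(X_{\mathrm S}^2+\Delta)\|^2\le64\sum_m(B^2c_2k/d)^m\le128$.
\end{proof}

\subsection{Large Singular Values}\label{sec:large}

We next absorb the extra columns into the variables $(Y,W)$.

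\begin{lemma}\label{lem:large}
On $\Omega=\{Z\in\C^{d\times2d}:\|Z\|_\op<\tau/4\}$, there is a holomorphic map $\Psi$ into $\C^{d\times\ell}\oplus\mathcal S_k$ such that $\Psi(0)=(Y_0,X_{\mathrm S}^2)$ and $\varphi(\widetilde X+Z)=G(\Psi(Z))$. Its derivative satisfies $\|D\Psi(Z)\dot Z\|\le L\|\dot Z\|$ for an absolute constant $L$.
\end{lemma}

\begin{proof}
Split $\xi=\widetilde X+Z$ into blocks $\xi_{11},\xi_{12},\xi_{21},\xi_{22}$, where $\xi_{11}$ is $\ell\times\ell$. On $\Omega$, we have $\|\xi_{11}^{-1}\|_\op\le4/(3\tau)$, and the other three blocks have operator norm at most $5\tau/4$. The matrix $K=\xi_{11}^{-1}\xi_{12}$ satisfies $\|K\|_\op\le1/3$. Define $\Psi(Z)=(Y,W)$ by
\[
Y=\xi\begin{pmatrix}I\\K^\tp\end{pmatrix}(I+KK^\tp)^{-1/2},\qquad
W=(\xi_{22}-\xi_{21}K)(I+K^\tp K)^{-1}(\xi_{22}-\xi_{21}K)^\tp,
\]
where matrix functions are given by their power series. Multiply the identity
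\[
I=\begin{pmatrix}I\\K^\tp\end{pmatrix}(I+KK^\tp)^{-1}\begin{pmatrix}I&K\end{pmatrix}
+\begin{pmatrix}-K\\I\end{pmatrix}(I+K^\tp K)^{-1}\begin{pmatrix}-K^\tp&I\end{pmatrix}
\]
by $\xi$ on the left and $\xi^\tp$ on the right. Since $\xi_{11}K=\xi_{12}$, this gives $\xi\xi^\tp=YY^\tp+(0\oplus W)$.

The only factor whose norm is not bounded by a constant is $\xi_{11}$, in the top block of $Y$. That block equals
\[
\xi_{11}(I+KK^\tp)^{1/2}=\xi_{11}+\xi_{12}K^\tp h(KK^\tp),\qquad h(t)=\frac{\sqrt{1+t}-1}t .
\]
The term $\xi_{11}$ is affine in $Z$. Every other term of $\Psi$ is a product of boundedly many factors. Each factor has operator norm $O(1)$, and its derivative in direction $\dot Z$ has Euclidean norm $O(\|\dot Z\|)$. The product rule completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Let $t_1=c_1/d$, where $c_1\le\min\{c_2/L^2,1/32\}$ is chosen below. Let $Z_t$ be a complex Brownian motion in $\C^{d\times2d}$, with variance $t$ at time $t$. Let $\sigma$ be the first time at which $\|Z_t\|_\op=\tau/5$.

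\textbf{Paths that stay small.}
For $0\le t\le t_1$, define $U(t,z)=\E|G(z+w)|^2$, where $w$ is a complex Gaussian of variance $L^2(t_1-t)$. This function is finite and smooth, because $|G(Y,W)|\le e^{2\|Y\|^2+2\|W\|_1}$. Since $G$ is holomorphic, the matrix $\Lambda=(\bar\partial_i\partial_jU)_{ij}$ is positive semidefinite. The heat equation gives $\partial_tU=-L^2\tr\Lambda$.

Since $\Psi$ is holomorphic, It\^o's formula shows that before time $\sigma$ the drift of $U(t,\Psi(Z_t))$ is
\[
-L^2\tr\Lambda+\tr\big((D\Psi)^\dag\Lambda\,D\Psi\big)\le0 .
\]
Optional stopping, together with $U\ge0$ and Lemma~\ref{lem:small}, gives
\[
\E\big[\,|\varphi(\widetilde X+Z_{t_1})|^2\,;\,\sigma>t_1\big]\le U(0,\Psi(0))\le128 .
\]

\textbf{The remaining paths.}
By L\'evy's maximal inequality, $\Pr[\sigma\le t_1]\le2\Pr[\|Z_{t_1}\|_\op\ge\tau/5]$. With probability at least $1-2e^{-d}$, we have $\|Z_{t_1}\|_\op=O(\sqrt{t_1d})=O(\sqrt{c_1})$ \cite[Theorem 4.4.5]{Ver18}. So $\Pr[\sigma\le t_1]\le4e^{-d}$ if $c_1$ is small enough. Also, $\E e^{8\|Z_{t_1}\|^2}=(1-8t_1)^{-2d^2}\le e^d$. By \eqref{eq:growth-phi} and Cauchy--Schwarz,
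\[
\E\big[\,|\varphi(\widetilde X+Z_{t_1})|^2\,;\,\sigma\le t_1\big]\le\sqrt{e^d\cdot4e^{-d}}=2 .\qedhere
\]
\end{proof}

\subsection{A Dimension-Free Bound}

Real and complex Haar random states are hard to distinguish from few copies (see \cite{NAB25}). The same holds for random purifications, which gives the second bound of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:cubic}
Under the assumptions of Theorem~\ref{thm:local}, $\Sl(\cP)=O(\Sg(\cP)^3)$.
\end{corollary}

\begin{proof}
Let $N=\Sg(\cP)$ and $\gamma=N/\sqrt d$. If $\gamma$ exceeds a small absolute constant, then $d=O(N^2)$ and Theorem~\ref{thm:local} applies. Otherwise, we claim that for real $X$, the twirls of $\kett X^{\otimes N}$ by orthogonal and by unitary matrices on Bob's part are at trace distance $O(\gamma)$. Given this, Alice runs the tester on the output of Theorem~\ref{thm:twz} and takes a majority over $O(1)$ independent runs.

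Let $\Phi_{ij}$ be the projector onto $\kett I/\sqrt d$ on Bob's copies $i$ and $j$. Let $\Phi=\sum_{i<j}\Phi_{ij}$, and let $\Pi$ be the projector onto $\ker\Phi$. Projectors on disjoint pairs commute. Two projectors $P,P'$ on overlapping pairs satisfy $\|PP'\|_\op=1/d$, and so $PP'+P'P\ge-(P+P')/d$, as in \cite{FNW92}. Hence $\Phi^2\ge(1-2N/d)\Phi\ge\Phi/2$, which gives $I-\Pi\le2\Phi$. For every complex unit vector $\kett V$, we obtain
\[
\|(I-\Pi)\kett V^{\otimes N}\|^2\le2\binom N2\frac{\|VV^\tp\|^2}d\le\gamma^2 .
\]

Let $\HB^{\otimes N}=\bigoplus_{\lambda\vdash N}\mathcal V_\lambda\otimes\mathcal W_\lambda$ be the Schur--Weyl decomposition. For $2N\le d$, Weyl's theorem on traceless tensors \cite[Section 10.2]{GW09} says that the range of $\Pi$ is $\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal W_\lambda^0$, where the $\mathcal W_\lambda^0\subseteq\mathcal W_\lambda$ are inequivalent irreducible representations of $\Od$.

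Let $v=\Pi\kett X^{\otimes N}$. By Schur's lemma, both twirls act on $v$ by measuring $\lambda$ and replacing the factor $\mathcal W_\lambda$ by a maximally mixed state. That state is supported on $\mathcal W_\lambda^0$ for the orthogonal twirl and on $\mathcal W_\lambda$ for the unitary twirl. So their trace distance is the weight of the unitary twirl of $v$ outside $\Pi$. This weight is $O(\gamma)$, by the displayed bound and $\|v-\kett X^{\otimes N}\|\le\gamma$. The claim follows from the triangle inequality.
\end{proof}

\section{Real Random Purification}\label{sec:purifier}

In this section, we bound the cost of the real purifiers of Definition~\ref{def:purifier}.

\begin{theorem}\label{thm:purifier}
Let $d\ge4$. If $N\ge50d$, every $(M,N)$ real purifier has $M\ge\min\{N^2,d^2N\}/6400$. For every $N$, there is a $(16d^2N,N)$ real purifier.
\end{theorem}

The optimal $M$ is therefore $\Theta(d^2N)$ for $N\ge d^2$. (In the finitely many cases $d^2\le N<50d$, this only requires the trivial bound $M\ge1$.)

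\subsection{Proof of Theorem \ref{thm:purifier}}

The lower bound combines two lemmas, which are proved in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:extract}
For $N\ge2$, there is a channel $\mathcal E$ with the following property. Let $x$ be a real purification of $\rho\ne I/d$, and let $H$ be a non-zero real multiple of $\rho-I/d$. Then the output $\omega$ of $\mathcal E$ on $x^{\otimes N}$ satisfies $\bbra H\omega\kett H/\|H\|^2\ge1-\eta(\rho,H)$, where $\eta$ is defined in \eqref{eq:eta}.
\end{lemma}

\begin{lemma}\label{lem:hard}
Let $H$ and $\rho_H$ be the random matrices in \eqref{eq:rhoH}, with $0<\delta\le1/2$. For every channel $\mathcal N$ with output space $\C^d\otimes\C^d$,
\[
p:=\E\,\frac{\bbra H\mathcal N(\rho_H^{\otimes M})\kett H}{\|H\|^2}\le\frac14+\frac{\delta\sqrt{8M}}d .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:purifier}]
\textbf{Lower bound.}
Let $\mathcal R$ be an $(M,N)$ real purifier, and put $\delta^2=25(1/N+d^2/N^2)$. Since $N\ge50d\ge200$, we have $\delta\le1/2$. We also have $\tr(H\rho_H)=2r\delta/d\ge4\delta/5$, $\tr(H^2\rho_H)\le1$, and $\tr(H^2)\le d$. Hence $\eta(\rho_H,H)\le1/4$.

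Lemma~\ref{lem:extract} holds for every real purification of $\rho_H$, and so for every mixture of them. The channel $\mathcal N=\mathcal E\circ\mathcal R$ therefore has $p\ge3/4-1/4=1/2$. By Lemma~\ref{lem:hard},
\[
M\ge\frac{d^2}{128\,\delta^2}\ge\frac{\min\{N^2,d^2N\}}{6400}.
\]

\textbf{Upper bound.}
Following \cite{PSTW25}, apply Theorem~\ref{thm:twz} to the $M$ samples and then run Hayashi's estimator \cite{Hay98}. On $M$ copies of a pure state in dimension $D$, this estimator has expected squared overlap $(M+1)/(M+D)$. So the reduced state $\hat\rho$ of the estimate satisfies $\E[1-\Fid(\rho,\hat\rho)^2]\le d^2/M$.

Let $\sigma=\Re\hat\rho$. Since $\rho$ is real and fidelity is concave, $\Fid(\rho,\sigma)\ge\Fid(\rho,\hat\rho)$. Output $\kett{\sqrt\sigma\,O}^{\otimes N}$ for Haar random $O\in\Od$. The trace distance from this output to the Haar mixture of the states $\kett{\sqrt\rho\,O}^{\otimes N}$ is at most
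\[
\E\sqrt{1-\Fid(\rho,\sigma)^{2N}}\le\sqrt{Nd^2/M}=1/4 .\qedhere
\]
\end{proof}

\subsection{Technical Lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma \ref{lem:extract}]
The statement is invariant under scaling $H$, so take $H=\rho-I/d$. Then $\mu=\tr(H\rho)=\|H\|^2$.

Let $\mathcal L$ be the linear map that applies $\Pi_{\mathrm{sym}}$, contracts $\mathrm B_1\mathrm B_2$ with $\bbra I$, and projects $\mathrm A_1\mathrm A_2$ onto the traceless matrices. It does not depend on $x$. Put $C=\mathcal L^\dag\mathcal L$. For $v=x^{\otimes N}$ and the vector $w$ of Lemma~\ref{lem:witness},
\[
\mathcal Lv=\kett H\otimes x^{\otimes(N-2)},\qquad Cv=\mu w .
\]
Writing $\langle\cdot\rangle$ for expectation in $v$, we get $\langle C\rangle=\mu$ and $\langle C^2\rangle\le\mu^2(1+\eta)$.

Let $\mathcal L=VC^{1/2}$ be the polar decomposition. H\"older's inequality gives $\langle C\rangle^3\le\langle C^{1/2}\rangle^2\langle C^2\rangle$, so
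\[
\frac{|\langle\mathcal Lv,Vv\rangle|^2}{\|\mathcal Lv\|^2}=\frac{\langle C^{1/2}\rangle^2}{\langle C\rangle}\ge\frac{\langle C\rangle^2}{\langle C^2\rangle}\ge1-\eta .
\]
To obtain $\mathcal E$, apply any channel that has the partial isometry $V$ as a Kraus operator, and then discard the last $N-2$ copies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
Write $\varrho=\rho_H^{\otimes M}$ and $\omega=\mathcal N(\varrho)$, and recall that $\|H\|^2=2r$. All sums below are over $a<b$. Let $\partial_{ab}$ be the derivative along $O\mapsto e^{tJ_{ab}}O$, and let $K_{ab}=\partial_{ab}H=[J_{ab},H]$.

We have $\sum J_{ab}^2=(1-d)I$ and $\sum J_{ab}HJ_{ab}=H^\tp-\tr(H)I=H$. It follows that
\[
\sum\partial_{ab}K_{ab}=-2dH\qquad\text{and}\qquad\sum\|K_{ab}\|^2=4dr .
\]
For any coefficients $c_{ab}$, we have $\|\sum c_{ab}K_{ab}\|^2\le4\|\sum c_{ab}J_{ab}\|^2=8\|c\|^2$. Hence $\sum\kett{K_{ab}}\bbra{K_{ab}}\le8I$.

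By invariance of Haar measure, $\E\,\partial_{ab}\big(\bbra{K_{ab}}\omega\kett H\big)=0$. Expanding the derivative and summing gives
\begin{equation}\label{eq:parts}
4dr\,p=\E\sum\bbra{K_{ab}}\omega\kett{K_{ab}}+\E\sum\bbra{K_{ab}}\partial_{ab}\omega\kett H .
\end{equation}
The first term is at most $8$.

For the second term, let $Q_{ab}=\mathcal N^\dag(\kett H\bbra{K_{ab}})$. The Kadison--Schwarz inequality gives $\tr(Q_{ab}^\dag Q_{ab}\varrho)\le2r\bbra{K_{ab}}\omega\kett{K_{ab}}$, and so $\sum\|Q_{ab}\varrho^{1/2}\|^2\le16r$. Next, $\partial_{ab}\rho_H=\delta K_{ab}/d$ is traceless and $\rho_H\ge I/(2d)$. Therefore
\[
\sum\|\varrho^{-1/2}\partial_{ab}\varrho\|^2=M\sum\tr\big(\partial_{ab}\rho_H\,\rho_H^{-1}\,\partial_{ab}\rho_H\big)\le\frac{2M\delta^2}d\sum\|K_{ab}\|^2=8rM\delta^2 .
\]
Since $\bbra{K_{ab}}\partial_{ab}\omega\kett H=\tr(Q_{ab}\,\partial_{ab}\varrho)$, Cauchy--Schwarz bounds the second term of \eqref{eq:parts} by $r\delta\sqrt{128M}$. Thus $p\le2/(dr)+\delta\sqrt{8M}/d$, and $dr\ge8$.
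\end{proof}

\begin{thebibliography}{PSTW25}

\bibitem[BOW19]{BOW19} C. B\u{a}descu, R. O'Donnell, and J. Wright. Quantum state certification. In \emph{STOC}, pages 503--514, 2019.

\bibitem[CWZ24]{CWZ24} K. Chen, Q. Wang, and Z. Zhang. Local test for unitarily invariant properties of bipartite quantum states. arXiv:2404.04599, 2024.

\bibitem[dTQB26]{dTQB26} Z. G. del Toro, M. T. Quintino, and J. Bavaresco. Purification enables an unbounded query separation in sequential quantum channel discrimination. arXiv:2609.40218, 2026.

\bibitem[FNW92]{FNW92} M. Fannes, B. Nachtergaele, and R. F. Werner. Finitely correlated states on quantum spin chains. \emph{Communications in Mathematical Physics}, 144:443--490, 1992.

\bibitem[GL95]{GL95} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[GML25]{GML25} F. Girardi, F. A. Mele, and L. Lami. Random purification channel made simple. arXiv:2511.23451, 2025.

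\bibitem[GW09]{GW09} R. Goodman and N. R. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.

\bibitem[Haj85]{Haj85} B. Hajek. Mean stochastic comparison of diffusions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 68:315--329, 1985.

\bibitem[Hay98]{Hay98} M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{Journal of Physics A}, 31:4633--4655, 1998.

\bibitem[HW12]{HW12} L. Hardy and W. K. Wootters. Limited holism and real-vector-space quantum theory. \emph{Foundations of Physics}, 42:454--473, 2012.

\bibitem[KWM24]{KWM24} R. King, K. Wan, and J. R. McClean. Exponential learning advantages with conjugate states and minimal quantum memory. \emph{PRX Quantum}, 5:040301, 2024.

\bibitem[LGDC24]{LGDC24} Z. Liu, W. Gong, Z. Du, and Z. Cai. Exponential separations between quantum learning with and without purification. arXiv:2410.17718, 2024.

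\bibitem[LT26]{LT26} A. Lowe and X. Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592, 2026.

\bibitem[MdW16]{MdW16} A. Montanaro and R. de Wolf. A survey of quantum property testing. \emph{Theory of Computing Graduate Surveys}, 7:1--81, 2016.

\bibitem[Mec19]{Mec19} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem[MGC+25]{MGC25} F. A. Mele, F. Girardi, S. Chen, M. Fanizza, and L. Lami. Random purification channel for passive Gaussian bosons. arXiv:2512.16878, 2025.

\bibitem[NAB25]{NAB25} T. Nemoz, R. All\'eaume, and P. Brown. Exact distinguishability between real-valued and complex-valued Haar random quantum states. arXiv:2507.16939, 2025.

\bibitem[OW15]{OW15} R. O'Donnell and J. Wright. Quantum spectrum testing. In \emph{STOC}, pages 529--538, 2015.

\bibitem[OW25]{OW25} R. O'Donnell and C. Wadhwa. Instance-optimal quantum state certification with entangled measurements. arXiv preprint, 2025.

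\bibitem[PSTW25]{PSTW25} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806, 2025.

\bibitem[Ste89]{Ste89} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics -- Theory and Methods}, 18:4335--4358, 1989.

\bibitem[SW22]{SW22} M. Soleimanifar and J. Wright. Testing matrix product states. In \emph{SODA}, pages 1679--1701, 2022.

\bibitem[TWZ25]{TWZ25} E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. arXiv:2510.07622, 2025.

\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wan11]{Wan11} G. Wang. Property testing of unitary operators. \emph{Physical Review A}, 84:052328, 2011.

\bibitem[WW25]{WW25} M. Walter and F. Witteveen. A random purification channel for arbitrary symmetries with applications to fermions and bosons. arXiv:2512.15690, 2025.

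\end{thebibliography}

\end{document}
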